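\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Lattice Reduction for Mixed Linear Regression:\\ Exact Recovery from $k+1$ Samples per Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mixed linear regression there are $K$ unknown vectors in $\R^k$, and each sample is a linear measurement of one of them, with its label hidden. Without noise, $k+1$ samples per vector typically determine the answer. Finding it is NP-hard. Outside special cases, the known efficient algorithms need more samples, and most of them also need a Gaussian or similar design.

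We show that the hardness is confined to exceptional orientations of the unknown vectors. Take any $K$ distinct vectors and apply one random rotation to all of them. Then a deterministic polynomial-time algorithm exactly recovers every vector that has $k+1$ samples, simultaneously for all integer designs in general position and all labelings. The number $K$ is unrestricted, and the count $k+1$ is optimal. It follows that arbitrary fixed vectors can be recovered from $k+1$ samples each after an exponentially small perturbation of any real design. A second algorithm recovers a vector of arbitrary direction and slightly perturbed length from $2k-1$ samples hidden among any number of outliers. Both algorithms read polynomially many bits of each response. They tolerate only exponentially small noise, and we prove that at the optimal sample size this is true of every estimator.
\end{abstract}

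\section{Introduction}

This paper is about the number of samples that an efficient algorithm needs for \emph{mixed linear regression}. There are $K$ unknown regressors $\beta_1^*,\dots,\beta_K^*\in\R^k$, and for $i=1,\dots,N$ we observe a covariate $x_i$ and a response
\[
y_i=\ip{x_i}{\beta^*_{z_i}}+w_i .
\]
The label $z_i\in\{1,\dots,K\}$ is hidden. Our main interest is the noiseless case $w_i=0$, where the goal is exact recovery. Any $k$ samples with independent covariates can be fitted by one vector, so a component first becomes visible when it has $k+1$ samples. For typical data that many are enough, if one can afford to examine all subsets of size $k+1$.

Yi, Caramanis and Sanghavi \cite{YCS14} proved, by a reduction from subset sum, that the problem is NP-hard already for $K=2$. They then took Gaussian covariates and random labels, and showed that a spectrally initialized EM algorithm is exact with $O(k\log^2k)$ samples. Most later work follows the same plan: the design and the labels are random, and the algorithm exploits their distribution. This leaves two questions. Can an efficient algorithm reach $k+1$ samples per component? And does tractability require a random design at all?

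\medskip\noindent
{\bf Our contribution:} For designs stored with finitely many bits, we show that the threshold is reached in polynomial time and that the design need not be random. It is enough that the regressors have a generic \emph{orientation} relative to the coordinate axes. Their number, lengths and mutual angles are arbitrary. An adversary who knows the regressors may choose both the design and the labels, so the result includes, for instance, max-affine regression. For designs in general position, each component with $k+1$ samples is recovered however small a fraction of the data it forms (Theorem~\ref{thm:main}). For completely arbitrary covariate distributions, $O(Kk/\epsilon)$ samples give a short list of vectors that predicts all but an $\epsilon$ fraction of future responses exactly. If we perturb only the \emph{length} of one regressor, then $2k-1$ of its samples suffice, and the remaining responses may be arbitrary numbers fixed in advance (Theorem~\ref{thm:length}).

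The results have two limits. First, the responses must be accurate to polynomially many bits, many more than the design has. Proposition~\ref{prop:noise} shows that at the threshold $\Omega(k)$ bits are necessary for any estimator. Second, we do not cover a Gaussian design of infinite precision. We cover rounded Gaussian designs with generic regressors, and designs exponentially close to Gaussian with arbitrary regressors. Whether the threshold can be reached for an exactly Gaussian design remains open.

\subsection{Related Work}

For two components and a random design, the convex program of \cite{CYC14} needs $O(k)$ samples, with an unspecified constant. Local convergence of EM and of alternating minimization is studied in \cite{KC20,GR20}. For $K$ components and Gaussian covariates, \cite{YCS16} obtains a sample size nearly linear in $k$ and polynomial in $K$ under a conditioning assumption. Without that assumption, the dependence on $K$ has improved from exponential \cite{LL18} to subexponential \cite{CLS20} and quasi-polynomial \cite{DK20}. Very recently, Cao, Qi and Wang \cite{CQW26} obtained exact recovery with time and samples polynomial in $k$, $K$ and the inverse of the smallest mixing weight. They assume standard Gaussian covariates and independent labels. None of these guarantees reaches $k+1$ samples per component, even for $K=2$. Several of them tolerate far more noise than ours.

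Much less is known for deterministic designs. The algebraic method of \cite{VMS05} fits a polynomial of degree $K$, which takes about $\binom{k+K}{K}$ samples. The exact method of \cite{Lauer16} takes time exponential in the dimension. The convex program of \cite{HJ16} needs few samples, but requires geometric conditions that tie the covariates of each class to the regressors. For one regressor hidden among outliers, list-decoding algorithms \cite{KKK19,RY20} take time $k^{\mathrm{poly}(1/\alpha)}$ when a fraction $\alpha$ of the samples are Gaussian inliers. Their adversary knows the regressor exactly. The adversary in Theorem~\ref{thm:length} knows it only up to an exponentially small change of length.

The closest work uses lattice reduction \cite{LLL82} in the manner of the Lagarias--Odlyzko algorithm for subset sum \cite{LO85}. With a Gaussian design, this solves real phase retrieval from $k+1$ samples \cite{AHSS17,SZB21}, which is the special case $K=2$, $\beta_2^*=-\beta_1^*$ of our problem. The algorithm of \cite{AHSS17} also handles $K$ regressors when each covariate comes with all $K$ responses. In \cite{GZ18,GKZ21}, lattice reduction and integer relation detection solve unmixed regression when the coefficients are rational or come from a known finite set. In all of these problems the unknowns can be written as the small integer solution of a known linear equation. No such equation is known for a general mixture with continuous regressors.

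Our two main steps have precedents elsewhere. The first computes all short integer relations among the responses. This is a classical use of lattice reduction \cite{LLL82,HJLS89}, and using the relations to expose a hidden integer matrix is the orthogonal lattice technique of Nguyen and Stern \cite{NS99}. One precise response vector then acts like many response vectors with the same hidden pattern, as in the decoding of interleaved codes \cite{MK90}. The second step computes the diagonal matrices that map one subspace into another. In coding theory these spaces are known as stabilizers and conductors \cite{Ran15,CMP17}. What we add is the proof that the two steps together separate a mixture at its identifiability threshold, whatever exact or approximate dependencies hold among the regressors. Perturbing a worst-case instance at random is the viewpoint of smoothed analysis \cite{ST04}.

\subsection{Notation}

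The design $X$ is the $N\times k$ matrix with rows $x_i$. It is a \emph{$B$-bit design} if its entries are integers of absolute value at most $2^B$, where $B\ge1$. A rational design takes this form after rescaling. It is in \emph{general position} if every $k$ of its rows are independent. We write $X_J$ for the rows in $J$, $X_{J,S}$ for their restriction to the columns in $S$, and $\col$ for the column space. Let $J_j^*=\{i:z_i=j\}$ and $\bar y=y-w$. We assume $K\le N$.

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the entrywise product, and $\mathbf 1_J$ for the indicator vector of $J$. Logarithms are in base two. Throughout,
\[
h=(k\,2^{B+1})^k,\qquad \mu_0=2^B\,8^N N h .
\]
Thus $\log\mu_0=O(N+kB+k\log k)$.

\section{Algorithms}

An EM iteration guesses the labels and then solves least squares problems. Our algorithm computes the labels once, exactly, and then solves the same least squares problems.

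\medskip\noindent
{\bf Idea:} Any $k+1$ integer covariates satisfy a relation $\sum_i a_ix_i=0$ with integer coefficients and $0<\|a\|\le h$. If these samples share a label, then $\sum_ia_iy_i=0$ as well. There are exponentially many subsets to try, but lattice reduction finds the span of all short integer relations among the responses at once.

These relations need not respect the components. When $\beta_2^*=-\beta_1^*$, for example, most of them involve both. However, if the orientation of the regressors is generic, then every scalar relation $\sum_ia_iy_i=0$ comes from a matrix relation
\[
\sum_i a_i\,x_i\,(\beta^*_{z_i})^{\top}=0 .
\]
Hence for each $v\in\R^k$ the numbers $u_i=\ip{\beta^*_{z_i}}{v}$ solve the linear system $\sum_iu_ia_ix_i=0$, whose coefficients we know. These solutions distinguish different components. On the other hand, the relations inside a component force every solution to be constant on it. So the labels can be read from the solution space. The proof has to make this work at finite precision, where the regressors may be nearly dependent at many different scales.

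\subsection{Finding the relations}

Algorithm~\ref{alg:rel} takes a size bound $H$ and a precision $L$. It returns linearly independent approximate relations whose span contains every exact relation of norm at most $H$ (Lemma~\ref{lem:lll}).

\begin{algorithm}[ht]
\caption{$\textsc{Relations}(y,H,L)$}
\label{alg:rel}
\begin{algorithmic}[1]
\REQUIRE Responses $y$, integers $H\ge1$ and $L\ge0$
\STATE $n_i\leftarrow$ an integer nearest to $2^Ly_i$, for $i=1,\dots,N$
\STATE Compute an LLL-reduced basis $b_1,\dots,b_N$ of the lattice $\{(a,\ip{a}{n}):a\in\Z^N\}$, and its Gram--Schmidt vectors $\tilde b_1,\dots,\tilde b_N$
\STATE $r\leftarrow$ the largest index with $\|\tilde b_r\|\le3NH$, or $0$ if there is none
\ENSURE The first $N$ coordinates of each of $b_1,\dots,b_r$
\end{algorithmic}
\end{algorithm}

\subsection{Finding the labels}

For a subspace $R\subseteq\R^N$ and a matrix $F$ with rows $f_1,\dots,f_N$, put
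\[
U(R,F)=\Big\{u\in\R^N:\ \sum_iu_ia_if_i=0\ \text{ for all }a\in R\Big\}.
\]
Let $\textsc{Classes}(R,F)$ be the partition of the samples in which $i$ and $i'$ share a class exactly when $u_i=u_{i'}$ for all $u\in U(R,F)$. For rational inputs it is found by Gaussian elimination: compute a matrix whose columns are a basis of $U(R,F)$, and group its equal rows.

\begin{algorithm}[ht]
\caption{Mixed regression by lattice reduction}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A $B$-bit design $X$, responses $y$, precision $L$
\STATE $R\leftarrow$ span of $\textsc{Relations}(y,h,L)$
\STATE $\mathcal P\leftarrow\textsc{Classes}(R,X)$
\STATE For each $P\in\mathcal P$, let $\hat\beta_P$ be the minimum-norm minimizer of $\|y_P-X_P\beta\|$
\ENSURE $\mathcal P$ and the vectors $\hat\beta_P$
\end{algorithmic}
\end{algorithm}

\noindent
{\bf Running time.} Algorithm~\ref{alg:main} does not need to know $K$. It uses a number of bit operations polynomial in $N$, $k$, $B$, $L$ and $\log(2+\|y\|)$, and this is what we mean by polynomial time. Its last step applies to $y$ a rational matrix computed within the same bound.

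\medskip\noindent
{\bf Labels from the responses alone.} When only the length of a regressor is generic, the right size bound for the relations is not known in advance. Algorithm~\ref{alg:length} increases the bound and lowers the precision until the span of the relations stops growing. It never reads the design.

\begin{algorithm}[ht]
\caption{Labels from the responses alone}
\label{alg:length}
\begin{algorithmic}[1]
\REQUIRE Responses $y$, the bound $h$, parameters $\sigma,\delta,\gamma\in(0,1]$
\STATE $h_\ell\leftarrow8^{N\ell}h$ for $\ell=0,\dots,N+1$
\STATE $D\leftarrow\lceil N\log(3h_{N+1})+\log(4/(\sigma\delta))\rceil$
\FOR{$\ell=0,\dots,N+1$}
\STATE $L_\ell\leftarrow(N+1-\ell)D+\lceil\log(1/\gamma)\rceil$
\STATE $R_\ell\leftarrow$ span of $\textsc{Relations}(y,h_\ell,L_\ell)$
\ENDFOR
\STATE $R\leftarrow R_\ell$ for the first $\ell\le N$ with $R_\ell=R_{\ell+1}$
\STATE $F\leftarrow$ a matrix whose columns are a basis of $R^\perp$
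\ENSURE $\textsc{Classes}(R,F)$
\end{algorithmic}
\end{algorithm}

\section{An Example}

We report no simulations, but the method can be followed by hand on a small instance. Let $\beta_1^*=(1,\sqrt2)$ and $\beta_2^*=-\beta_1^*$. The first three samples below come from $\beta_1^*$ and the last three from $\beta_2^*$.
\[
\begin{array}{c|cccccc}
i&1&2&3&4&5&6\\\hline
x_i&(1,0)&(0,1)&(1,1)&(1,2)&(2,1)&(1,-1)\\
y_i&1&\sqrt2&1+\sqrt2&-1-2\sqrt2&-2-\sqrt2&-1+\sqrt2
\end{array}
\]
The integer relations among the responses are spanned by
\[
y_1+y_2-y_3=0,\quad y_4-y_5+y_6=0,\quad y_1+2y_2+y_4=0,\quad 2y_1+y_2+y_5=0 .
\]
The first gives the equation $u_1x_1+u_2x_2-u_3x_3=0$, so $u_1=u_2=u_3$. The second gives $u_4=u_5=u_6$. The last two mix the components, and each of them then says that $u_4=-u_1$. Thus $U(R,X)$ is spanned by $(1,1,1,-1,-1,-1)$, and the classes are the true components.

\section{Main Results}

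We begin with hardness. The instances of \cite{YCS14} have repeated covariates. The next proposition shows that general position does not help, so some condition on the regressors is needed.

\begin{proposition}\label{prop:hard}
It is NP-hard to find two regressors that fit all the samples, even when $X$ is an integer design in general position and the responses are promised to come from two integer regressors with exactly $k+1$ samples each.
\end{proposition}

The condition we use says that an integer combination of the coordinates of the regressors can be very small only because of a near-dependence among the regressors themselves.

\begin{definition}
Let $\eta\in(0,1]$. The vectors $\beta_1,\dots,\beta_K$ are \emph{$\eta$-generic} if, for every integer $\mu\ge1$ and all $m_1,\dots,m_K\in\Z^k$ with entries in $[-\mu,\mu]$,
\begin{equation}\label{eq:generic}
\Big|\sum_j\ip{m_j}{\beta_j}\Big|\ \ge\ \eta\,(3\mu)^{-15kK}\,\Big\|\sum_jm_j\beta_j^\top\Big\| .
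\end{equation}
\end{definition}

This condition involves neither the design nor the labels. It puts no restriction on lengths or angles, as part (a) below shows.

\begin{proposition}\label{prop:generic}
Fix any $\bar\beta_1,\dots,\bar\beta_K\in\R^k$ and $\delta\in(0,1)$.

(a) Let $k\ge3$ and let $Q$ be a uniformly random orthogonal matrix. With probability at least $1-\delta$, the vectors $Q\bar\beta_1,\dots,Q\bar\beta_K$ are $\eta$-generic with $\eta=(\delta/\sqrt k)^5$.

(b) Let $\|\bar\beta_j\|\le1$ and $\sigma\in(0,1]$, and let $g_1,\dots,g_K$ be independent $\mathcal N(0,I)$ vectors. With probability at least $1-\delta$, the vectors $\bar\beta_j+\sigma g_j$ are $\eta$-generic with $\eta=\sigma\delta^2/(8kK)$, and their pairwise distances are at least $\sigma\delta\,27^{-kK}/2$.
\end{proposition}

We also need to say when a component has enough samples. The first notion below is the usual connectivity of a matroid.

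\begin{definition}
A set $J$ of samples is \emph{connected} if it cannot be split into two nonempty parts whose covariates span subspaces that meet only in $0$. It is \emph{sufficient} if it is connected and $X_J$ has rank $k$.
\end{definition}

For a design in general position, every set of at least $k+1$ samples is sufficient (Lemma~\ref{lem:suff}). We can now state our main theorem, which is deterministic.

\begin{theorem}\label{thm:main}
Let $\beta_1^*,\dots,\beta_K^*$ be $\eta$-generic, with pairwise distances at least $\Delta\in(0,1]$. Let $X$ be any $B$-bit design and let the labels be arbitrary. Suppose that
\begin{equation}\label{eq:L}
L\ \ge\ 18\,kK\log(3\mu_0)+\log\frac1{\eta\Delta}
\end{equation}
and that $|w_i|\le2^{-L-1}$ for all $i$. Then the partition returned by Algorithm~\ref{alg:main} has the following properties.

(i) Every class is contained in one of the sets $J_j^*$.

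(ii) Every connected subset of a set $J_j^*$ is contained in one class.

\noindent
In particular, every sufficient $J_j^*$ is a class. If $w=0$, the vector returned for that class is exactly $\beta_j^*$.
\end{theorem}

The precision in \eqref{eq:L} is $O(kK(N+kB+k\log k))+\log(1/(\eta\Delta))$. So the running time stays polynomial when $\delta$, $\sigma$ and $\Delta$ are exponentially small. Real numbers are not essential here. Rounding generic regressors to $L+B+\lceil\log k\rceil+1$ binary places changes the responses by no more than the permitted noise. The algorithm then finds the same labels on sufficient components and returns the rounded regressors exactly, in the model of computation of Proposition~\ref{prop:hard}.

The following corollary specializes the theorem to the standard designs. In part (c) the random rotation is moved from the regressors to the grid on which the design lies.

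\begin{corollary}[Exact recovery]\label{cor:exact}
Let $k\ge3$ and $w=0$. Fix any $\bar\beta_1,\dots,\bar\beta_K$ with pairwise distances at least $\Delta$, and let $Q$ be a uniformly random orthogonal matrix. In each case below, every component with at least $k+1$ samples is recovered exactly, in time that depends polynomially on $\log(1/(\delta\Delta))$ and on the size of the problem.

(a) If $\beta_j^*=Q\bar\beta_j$, this holds with probability at least $1-\delta$, simultaneously for all integer designs in general position and all labels.

(b) Let $\beta_j^*=Q\bar\beta_j$. Let the entries of $X$ be i.i.d.\ from a fixed bounded, centered, nonconstant distribution on $\Z$, such as the uniform distribution on $\pm1$, and independent of the labels. Then this holds with probability at least $1-\delta-2Ne^{-ck}$, where $c>0$ depends only on that distribution.

(c) Let $\beta_j^*=\bar\beta_j$. Let $\bar x_1,\dots,\bar x_N$ be any real vectors of norm at most $M$, where $M\ge1$, and let $\rho\in(0,1]$. From $Q$ and the $\bar x_i$ alone one can construct covariates with $\|x_i-\bar x_i\|\le\rho$ for which this holds with probability at least $1-\delta$, simultaneously for all labels. Here the algorithm is given $Q$ and the construction, and $B=O(\log(NkM/\rho))$.
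\end{corollary}

Thus, in the model of \cite{YCS14}, moving each Gaussian covariate by at most $2^{-k}$ before it is measured reduces the requirement to $k+1$ samples per component, for any number of components.

A degenerate design may leave the regressors unidentifiable. One can still learn to predict.

\begin{corollary}[Arbitrary distributions]\label{cor:pac}
Let the regressors and $L$ be as in Theorem~\ref{thm:main}, and let $w=0$. Let the pairs $(x_i,z_i)$ be i.i.d.\ from any distribution with $B$-bit covariates. Then Algorithm~\ref{alg:main} returns at most $Kk+1$ distinct vectors. With probability at least $1-2Kk/(N+1)$ over the data and a fresh sample $(x,y)$, one of them satisfies $\ip{x}{\hat\beta}=y$.
\end{corollary}

Our second theorem uses a single random number. It assumes nothing about the samples outside the component in question, and it takes advantage of sparsity.

\begin{theorem}\label{thm:length}
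Let $X$ be a $B$-bit design, $J$ a set of samples, and $\bar\beta\in\R^k$ any vector supported on a set $S$. Suppose that for every $A\subseteq J$, one of $X_{A,S}$ and $X_{J\setminus A,S}$ has rank $|S|$. This holds if $|J|\ge2|S|-1$ and $X_{J,S}$ is in general position. Suppose also that $J_\gamma=\{i\in J:|\ip{x_i}{\bar\beta}|\ge\gamma\}$ is nonempty.

Fix arbitrary real numbers $y_i$ for $i\notin J$. Then draw $t$ uniformly from $[1,1+\sigma]$, and set $y_i=\ip{x_i}{t\bar\beta}$ for $i\in J$. With probability at least $1-\delta$, Algorithm~\ref{alg:length} returns a class $P$ with
\[
J_\gamma\subseteq P\subseteq J,\qquad \operatorname{rank}X_{P,S}=|S| .
\]
Its running time is polynomial in $N$, $k$, $B$, $\log(2+\|y\|)$ and $\log(1/(\sigma\delta\gamma))$.
\end{theorem}

If $S=\{1,\dots,k\}$, least squares on the classes of rank $k$ gives a list of at most $N/k$ vectors that contains $t\bar\beta$. If the components of a mixture have independently perturbed lengths, the theorem applies to each of them by conditioning on the other lengths. Suppose, for example, that the regressors are $s$-sparse, that each $X_{J,S}$ is in general position, and that $J_\gamma=J$ for each component. Then $2s-1$ samples per component reveal all labels with probability at least $1-K\delta$. What remains is one ordinary sparse regression per component.

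Finally, we show that the sample size in Theorem~\ref{thm:main} is optimal, and that exponentially small noise is unavoidable at that sample size.

\begin{proposition}\label{prop:samples}
Let $k\ge2$ and $w=0$, and let the regressors be independent $\mathcal N(0,I)$ vectors. Fix $X$ and the labels.

(a) If $X_{J_j^*}$ has rank less than $k$, every estimator recovers $\beta_j^*$ with probability zero.

(b) If $J_j^*$ is not connected, there is a different partition for which the law of $y$ has the same null sets. Hence no estimator is almost surely correct for both partitions. If $X$ is in general position and two components have $k$ samples each, the other partition can be chosen with the same number of components.
\end{proposition}

\begin{proposition}\label{prop:noise}
Let $K=2$ and $N=2k+2$. Let $X$ have uniform $\pm1$ entries, let the labels be a uniformly random equal split, let $\beta_1^*,\beta_2^*\sim\mathcal N(0,I)$ and let $w_i\sim\mathcal N(0,\epsilon^2)$, all independently. Suppose $\epsilon\ge e^{-0.19k}$. Then, as $k\to\infty$, every estimator finds the partition with probability $o(1)$. It also finds the unordered pair of regressors to within distance $k^{-2}$ with probability $o(1)$.
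\end{proposition}

In the same model, Algorithm~\ref{alg:main} finds the partition with high probability once $\epsilon\le2^{-Ck^2\log k}$, for an absolute constant $C$.

\section{Proofs}

This section proves Proposition~\ref{prop:generic}, the two theorems and the corollaries. The three negative results and the supporting Lemmas~\ref{lem:cramer} and~\ref{lem:suff} are proved in the appendix.

\subsection{Proof of Proposition~\ref{prop:generic}}

\begin{lemma}\label{lem:ball}
Let $k\ge3$, let $C\ne0$ be a real $k\times k$ matrix, and let $Q$ be a uniformly random orthogonal matrix. For all $t>0$,
\[
\prob{|\tr(QC)|\le t^5\|C\|}\le3\sqrt k\,t .
\]
\end{lemma}

\begin{proof}
Let $\phi$ be a uniform angle. The density of $\cos\phi$ is even and convex on $(-1,1)$. So among intervals of length $2s\le2$, the interval $[1-2s,1]$ has the largest probability, namely $\frac2\pi\arcsin\sqrt s\le\sqrt s$. It follows that for all real $p\ne0$, $q$ and $r$,
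\begin{equation}\label{eq:angle}
\prob{|p\cos\phi+q\sin\phi+r|\le s}\le\sqrt{s/|p|}.
\end{equation}

By the singular value decomposition and the invariance of $Q$, we may assume that $C$ is diagonal with entries $1=c_1\ge c_2\ge\dots\ge0$. The law of $Q$ is unchanged if we multiply it on the right by a rotation of the coordinates $(1,2)$ through an independent uniform angle $\phi$. Given $Q$, the new trace has the form in \eqref{eq:angle} with $p=Q_{11}+c_2Q_{22}$. Therefore
\[
\prob{|\tr(QC)|\le t^5}\le t+\prob{|Q_{11}+c_2Q_{22}|\le t^3}.
\]
Now rotate the coordinates $(1,3)$ instead. This leaves $Q_{22}$ unchanged and replaces $Q_{11}$ by $Q_{11}\cos\phi+Q_{13}\sin\phi$. By \eqref{eq:angle},
\[
\prob{|Q_{11}+c_2Q_{22}|\le t^3}\le t+\prob{|Q_{11}|\le t}.
\]
For $k\ge3$, a coordinate of a uniform unit vector has density at most $\sqrt k/2$. The total is thus at most $(2+\sqrt k)t$.
\end{proof}

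For each $\mu$ there are at most $(3\mu)^{kK}$ tuples $(m_1,\dots,m_K)$ in \eqref{eq:generic}, and
\begin{equation}\label{eq:sum}
\sum_{\mu\ge1}(3\mu)^{kK}(3\mu)^{-3kK}\le\sum_{\mu\ge1}(3\mu)^{-2}<\frac13 .
\end{equation}

\noindent{\bf Part (a).} Fix a tuple and put $C=\sum_j\bar\beta_jm_j^\top$. For $\beta_j=Q\bar\beta_j$, the left side of \eqref{eq:generic} is $|\tr(QC)|$ and the norm on the right is $\|C\|$. The inequality is trivial if $C=0$. Otherwise, by Lemma~\ref{lem:ball}, it fails with probability at most $3\sqrt k\,\eta^{1/5}(3\mu)^{-3kK}$. By \eqref{eq:sum}, the total failure probability is at most $\sqrt k\,\eta^{1/5}=\delta$.

\medskip\noindent{\bf Part (b).} Let $\beta_j=\bar\beta_j+\sigma g_j$. For a nonzero tuple, $\sum_j\ip{m_j}{\beta_j}$ is Gaussian with variance at least $\sigma^2$. By \eqref{eq:sum}, with probability at least $1-\delta/2$, all $\mu$ and all nonzero tuples satisfy
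\begin{equation}\label{eq:gauss}
\Big|\sum_j\ip{m_j}{\beta_j}\Big|\ge\frac{\sigma\delta}2(3\mu)^{-3kK}.
\end{equation}
By Markov's inequality, $\sum_j\|\beta_j\|\le4K\sqrt k/\delta$ with probability at least $1-\delta/2$. In that case $\|\sum_jm_j\beta_j^\top\|\le4kK\mu/\delta$. Together with \eqref{eq:gauss}, this gives \eqref{eq:generic}. The bound on the distances is \eqref{eq:gauss} for $m_j=e_1$, $m_{j'}=-e_1$ and all other vectors zero. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use two facts from \cite{LLL82}. A reduced basis of an integer lattice can be computed in polynomial time, and it satisfies $\|b_i\|\le2^{(r-1)/2}\|\tilde b_r\|$ whenever $i\le r$.

\begin{lemma}\label{lem:lll}
Suppose $|y_i-\bar y_i|\le2^{-L-1}$ for all $i$.

(a) Every $a\in\Z^N$ with $\|a\|\le H$ and $|\ip a{\bar y}|\le2^{-L}H$ lies in the span of $\textsc{Relations}(y,H,L)$.

(b) Every vector $a$ in that list satisfies $\|a\|\le8^NH$ and $|\ip a{\bar y}|\le2^{-L}8^NH$.
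\end{lemma}

\begin{proof}
We have $|n_i-2^L\bar y_i|\le1$, so $|\ip an-2^L\ip a{\bar y}|\le\sqrt N\|a\|$ for all $a$.

In (a), the lattice vector $b=(a,\ip an)$ therefore has norm at most $(2+\sqrt N)H\le3NH$. If $b\ne0$, expand it in the reduced basis and let $q$ be the last index with a nonzero coefficient. That coefficient is an integer, so $\|\tilde b_q\|\le\|b\|\le3NH$. Hence $q\le r$.

In (b), let $b_i=(a,\ip an)$ with $i\le r$. Then $\|a\|\le\|b_i\|\le3N2^{(N-1)/2}H$, and
\[
2^L|\ip a{\bar y}|\le|\ip an|+\sqrt N\|a\|\le\sqrt{N+1}\,\|b_i\| .
\]
Both claims follow because $3N\sqrt{N+1}\,2^{(N-1)/2}\le8^N$.
\end{proof}

Let $\mathcal A$ be the list of relations computed by Algorithm~\ref{alg:main}, let $R$ be its span, and write $U=U(R,X)$.

\medskip\noindent{\bf Different components are separated.}
For $a\in\mathcal A$ define
\[
m_j(a)=\sum_{i\in J_j^*}a_ix_i\in\Z^k,\qquad j=1,\dots,K .
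\]
By Lemma~\ref{lem:lll}(b), the entries of these vectors are at most $\mu_0$ in absolute value, and
\[
\Big|\sum_j\ip{m_j(a)}{\beta_j^*}\Big|=|\ip a{\bar y}|\le2^{-L}\mu_0 .
\]
Genericity then gives
\begin{equation}\label{eq:lift}
\Big\|\sum_jm_j(a)(\beta_j^*)^\top\Big\|\le\tau,\qquad\text{where }\tau=\eta^{-1}(3\mu_0)^{15kK}2^{-L}\mu_0 .
\end{equation}
For $l=1,\dots,k$, let $c(a,l)\in\Z^K$ list the $l$th entries of $m_1(a),\dots,m_K(a)$. Let $\mathcal C$ be the set of all these vectors, over all $a\in\mathcal A$ and all $l$. Reading \eqref{eq:lift} row by row, we get
\begin{equation}\label{eq:rows}
\Big\|\sum_jc_j\beta_j^*\Big\|\le\tau\quad\text{and}\quad\|c\|\le\sqrt K\mu_0\le\mu_0^2\qquad\text{for all }c\in\mathcal C .
\end{equation}

Fix $j\ne j'$. We claim that $e_j-e_{j'}$ is not in the span of $\mathcal C$. Otherwise, by Lemma~\ref{lem:cramer}(b), it is a combination of at most $K$ members of $\mathcal C$, with coefficients at most $\sqrt2\,\mu_0^{2K-2}$ in absolute value. Apply the linear map $c\mapsto\sum_qc_q\beta_q^*$ to this combination. By \eqref{eq:rows} and \eqref{eq:L},
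\[
\|\beta_j^*-\beta_{j'}^*\|\le\sqrt2K\mu_0^{2K-2}\tau\le\mu_0^{2K}\tau<\eta^{-1}(3\mu_0)^{18kK}2^{-L}\le\Delta .
\]
This contradiction proves the claim.

Hence there is $\xi\in\R^K$ that is orthogonal to $\mathcal C$ and has $\xi_j\ne\xi_{j'}$. Put $u_i=\xi_{z_i}$. For every $a\in\mathcal A$,
\[
\sum_iu_ia_ix_i=\sum_q\xi_q\,m_q(a)=0,
\]
because the $l$th entry of this vector is $\ip\xi{c(a,l)}$. So $u\in U$. Note that this equation is exact, although the relations in $\mathcal A$ are only approximate. Since $u$ takes different values on $J_j^*$ and $J_{j'}^*$, no class meets both sets. This proves (i).

\medskip\noindent{\bf Connected sets are not split.}
Let $J\subseteq J_j^*$ be connected, and let $Z$ be the space of vectors $a$ supported on $J$ with $\sum_ia_ix_i=0$. By Lemma~\ref{lem:cramer}(a), $Z$ is spanned by integer vectors of norm at most $h$. Each of them is orthogonal to $\bar y$, because all samples in $J$ have the same regressor. Lemma~\ref{lem:lll}(a) gives $Z\subseteq R$.

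Let $u\in U$. By the definition of $U$, every column of $\operatorname{diag}(u_J)X_J$ is orthogonal to $Z$, and so lies in $\col(X_J)$. Thus there is a $k\times k$ matrix $T$ with
\[
Tx_i=u_ix_i\qquad\text{for all }i\in J .
\]
Suppose $u$ is not constant on $J$, and let $\lambda$ be one of its values there. The covariates with $u_i=\lambda$ lie in $\ker(T-\lambda I)$. The others lie in the sum of the spaces $\ker(T-\lambda'I)$ with $\lambda'\ne\lambda$. These two subspaces meet only in $0$, which contradicts the connectedness of $J$. So every $u\in U$ is constant on $J$. This proves (ii).

If $J_j^*$ is sufficient, (i) and (ii) show that it is a class. Its design has rank $k$, so without noise least squares returns $\beta_j^*$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

By Proposition~\ref{prop:generic}(a), with probability at least $1-\delta$ the vectors $Q\bar\beta_j$ are $\eta$-generic with $\eta=(\delta/\sqrt k)^5$. We work on this event. Part (a) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:suff}.

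For (b), a $k\times k$ matrix with the given i.i.d.\ entries is singular with probability at most $e^{-ck}$ \cite{RV08}. In particular, a given row is zero with at most that probability. In each component with at least $k+1$ samples, consider the $k+1$ square submatrices formed from its first $k+1$ rows. There are at most $N$ such submatrices in total. With probability at least $1-2Ne^{-ck}$, all of them are nonsingular and no row is zero. Lemma~\ref{lem:suff} and Theorem~\ref{thm:main} then apply.

For (c), choose a prime $p$ with $N<p\le2N$, and put $\theta=\rho/(2Nk)$. Choose $\tilde x_i\in\Z^k$ with
\[
\tilde x_{il}\equiv i^{\,l-1}\pmod p,\qquad|\theta\tilde x_{il}-(Q\bar x_i)_l|\le\theta p,
\]
and set $x_i=\theta Q^\top\tilde x_i$. Then $\|x_i-\bar x_i\|\le\theta p\sqrt k\le\rho$. The integer design $\tilde X$ has $O(\log(NkM/\rho))$ bits. Each of its $k\times k$ minors is congruent to a Vandermonde determinant that is nonzero modulo $p$, so $\tilde X$ is in general position. Moreover,
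\[
y_i=\ip{\tilde x_i}{\theta Q\bar\beta_{z_i}} .
\]
Condition \eqref{eq:generic} is homogeneous, so the vectors $\theta Q\bar\beta_j$ are $\eta$-generic. Their pairwise distances are at least $\theta\Delta$. Theorem~\ref{thm:main} holds for every integer design, including $\tilde X$, which depends on $Q$. We run Algorithm~\ref{alg:main} on $(\tilde X,y)$ and multiply the results by $Q^\top/\theta$. \qed

\subsection{Proof of Corollary~\ref{cor:pac}}

Call sample $n$ \emph{new} if $x_n\ne0$ and $x_n$ is not in the span of any connected set of earlier samples with label $z_n$. We claim that any sequence of samples contains at most $2Kk$ new ones.

Fix a label and process its samples with nonzero covariates in order. We maintain a partition of them into connected pieces whose spans form a direct sum. If the next covariate $x$ is outside this sum, it becomes a piece by itself. Otherwise write $x=\sum_Px_P$, with $x_P$ in the span of the piece $P$, and merge the sample with all pieces for which $x_P\ne0$.

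The merged set is connected. Indeed, suppose it splits into nonempty parts $A$ and $A'$ whose spans meet only in $0$, with the latest sample in $A$. Each old piece is connected, so it lies in one part. Then $\sum_{P\subseteq A'}x_P=x-\sum_{P\subseteq A}x_P$ is a nonzero vector in both spans, a contradiction.

Creating a piece raises the rank, so it happens at most $k$ times. Consequently, a merge of two or more pieces happens fewer than $k$ times. Every new sample causes one of these two events, and the claim follows.

By Theorem~\ref{thm:main}(ii), each piece lies in one class. So at most $Kk$ classes contain a nonzero covariate, and any other class returns the zero vector. This bounds the number of distinct outputs.

Let $q_n$ be the probability that sample $n$ is new. Deleting the first sample cannot make a later sample cease to be new, so $q_{n+1}\le q_n$. The claim gives $(N+1)q_{N+1}\le\sum_{n\le N+1}q_n\le2Kk$. Suppose the fresh sample $(x,y)$ is not new, and let $j$ be its label. If $x=0$, every output predicts $y=0$. Otherwise, by Theorem~\ref{thm:main}, $x$ is in the span of a class $P\subseteq J_j^*$. Since $X_P\hat\beta_P=X_P\beta_j^*$, we get $\ip x{\hat\beta_P}=y$. \qed

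\subsection{Proof of Theorem~\ref{thm:length}}

The numbers $\log h_\ell$ and $L_\ell$ are polynomial in the stated parameters, which gives the running time. We apply Lemma~\ref{lem:lll} with $\bar y=y$.

\medskip\noindent{\bf Relations split along $J$.}
We claim that with probability at least $1-\delta$,
\begin{equation}\label{eq:split}
|\ip{\mathbf 1_J\odot a}{y}|\le2^D|\ip ay|\qquad\text{for all }a\in\Z^N\text{ with }\|a\|\le h_{N+1}.
\end{equation}
For fixed $a$, write $\ip{\mathbf 1_J\odot a}y=t\alpha$ and $\ip ay=t\alpha+\alpha'$, where $\alpha$ and $\alpha'$ do not depend on $t$. Since $t\le2$, a failure requires $\alpha\ne0$ and $|t+\alpha'/\alpha|<2^{1-D}$. This has probability at most $2^{2-D}/\sigma$. A union bound over at most $(3h_{N+1})^N$ vectors proves the claim.

Let $a$ be a relation returned at a level $\ell\le N$. By Lemma~\ref{lem:lll}(b),
\begin{equation}\label{eq:level}
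\|a\|\le h_{\ell+1},\qquad|\ip ay|\le2^{-L_\ell}h_{\ell+1}.
\end{equation}
By Lemma~\ref{lem:lll}(a) at the next level, $a\in R_{\ell+1}$. Thus $R_0\subseteq\dots\subseteq R_{N+1}$. These are $N+2$ subspaces of $\R^N$, so the algorithm finds $\ell\le N$ with $R=R_\ell=R_{\ell+1}$.

Assume \eqref{eq:split} from now on. Since $L_{\ell+1}=L_\ell-D$, the vector $\mathbf 1_J\odot a$ also meets the conditions of Lemma~\ref{lem:lll}(a) at level $\ell+1$. Therefore
\begin{equation}\label{eq:stable}
\mathbf 1_J\odot R\subseteq R .
\end{equation}

\noindent{\bf Structure of the classes.}
Put $W=R^\perp$ and $U=U(R,F)$. By definition, $u\in U$ exactly when $\ip{u\odot a}v=0$ for all $a\in R$ and $v\in W$. Hence
\[
U=\{u:u\odot R\subseteq R\}=\{u:u\odot W\subseteq W\}.
\]
By \eqref{eq:stable}, $\mathbf 1_J\in U$, so every class lies inside $J$ or outside it. The space $U$ contains the all-ones vector and is closed under entrywise products. It also contains a vector that takes different values on different classes. Applying interpolating polynomials to that vector shows that $\mathbf 1_P\in U$ for every class $P$.

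By Lemmas~\ref{lem:cramer}(a) and~\ref{lem:lll}(a), $R_0$ contains every vector $a$ supported on $J$ with $X_{J,S}^\top a_J=0$. It follows that $v_J\in\col(X_{J,S})$ for all $v\in W$.

Call a class $P\subseteq J$ \emph{active} if some $v\in W$ is not identically zero on $P$. In that case $\mathbf 1_P\odot v\in W$, and its restriction to $J$ equals $X_{J,S}\,b$ for some $b\ne0$. Thus $X_{J\setminus P,S}\,b=0$, so $X_{J\setminus P,S}$ has rank less than $|S|$. By hypothesis, $X_{P,S}$ then has rank $|S|$. A second active class would be a subset of $J\setminus P$ of rank $|S|$, which is impossible. So at most one class is active.

\medskip\noindent{\bf The active class contains $J_\gamma$.}
Let $i\in J_\gamma$, so that $|y_i|\ge\gamma$. Suppose $e_i\in R$. By Lemma~\ref{lem:cramer}(b), $e_i$ is a combination of at most $N$ relations from level $\ell$, with coefficients at most $h_{N+1}^{N-1}$ in absolute value. By \eqref{eq:level},
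\[
|y_i|\le Nh_{N+1}^N\,2^{-L_\ell}<2^{D-L_\ell}\le\gamma,
\]
a contradiction. Hence $e_i\notin R$, which means that $v_i\ne0$ for some $v\in W$. So the class of $i$ is active. \qed

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:hard}}

We encode a sum of numbers as a coefficient of the polynomial having those numbers as roots. This is a standard device \cite{Kha95,GV05}.

The NP-complete problem \textsc{Partition} \cite{GJ79} asks whether positive integers $a_1,\dots,a_n$ can be divided into two sets of equal sum. We may assume that $n\ge4$ and that $\sum_ia_i$ is even. Put $M=n(n+1)+1$ and
\[
t_i=Ma_i+i,\qquad t_{n+i}=i\qquad(i=1,\dots,n).
\]
These $2n$ integers are distinct. Let $T$ be half of their sum, which is an integer. If a set $A$ solves \textsc{Partition}, then the $n$ numbers $t_i$ with index in $A\cup\{n+i:i\notin A\}$ sum to $T$. Conversely, suppose that some of the $t_i$ sum to $T$, and let $A$ be the set of their indices that are at most $n$. Then $M|\sum_{i\in A}a_i-\sum_{i\notin A}a_i|\le n(n+1)<M$, so $A$ solves \textsc{Partition}.

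Let $k=n-1$ and $N=2n$, and define
\[
x_i=(1,t_i,\dots,t_i^{k-1}),\qquad y_i=t_i^n-Tt_i^{n-1}.
\]
This Vandermonde design is in general position. A vector $\beta$ fits sample $i$ exactly when $t_i$ is a root of
\[
f_\beta(t)=t^n-Tt^{n-1}-\sum_{l=1}^k\beta_lt^{l-1}.
\]
If two vectors fit all $2n$ samples, then each of the two polynomials has exactly $n$ of the $t_i$ as its roots, and these roots sum to $T$. Conversely, if the $t_i$ split into two sets of size $n$ and sum $T$, then the monic polynomials with these root sets have the form $f_\beta$ with $\beta$ integral. So every yes-instance satisfies the promise, and no two vectors fit a no-instance. Running a polynomial-time solver for its time bound and checking its output would decide \textsc{Partition}. \qed

\subsection{Proof of Proposition~\ref{prop:samples}}

For (a), the projection of $\beta_j^*$ onto the nonzero kernel of $X_{J_j^*}$ has a continuous law and is independent of $y$.

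For (b), the vector $y$ is a centered Gaussian whose support is $V=\bigoplus_j\col(X_{J_j^*})$. Two partitions with the same $V$ therefore give laws with the same null sets. Suppose $J_j^*$ splits into $A$ and $A'$, whose spans meet only in $0$. Then the ranks add, so $\col(X_{J_j^*})=\col(X_A)\oplus\col(X_{A'})$. Giving $A'$ a label of its own leaves $V$ unchanged. In the last case, each of the two components contributes a full space $\R^k$ to $V$. This remains true after they exchange one sample. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

We allow randomized estimators. Since an estimator can add noise itself, we may assume $\epsilon=e^{-0.19k}$.

Given $X$ and the labels $z$, the vector $y$ has the density $p_z$ of $\mathcal N(0,\Sigma)$, where $\Sigma$ has the two diagonal blocks $X_{J_j^*}X_{J_j^*}^\top+\epsilon^2I$. Let $q$ be the density of $\mathcal N(0,kI_N)$. Then
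\[
\frac{p_z(y)}{q(y)}=\frac{k^{k+1}}{\sqrt{\det\Sigma}}\exp\Big(\frac{\|y\|^2}{2k}-\frac{y^\top\Sigma^{-1}y}2\Big).
\]
Tao and Vu \cite{TV06} proved that a uniform $k\times k$ sign matrix has determinant at least $\sqrt{k!}\,e^{-o(k)}$ in absolute value, with probability $1-o(1)$. By the Cauchy--Binet formula, with probability $1-o(1)$,
\[
\det\Sigma\ge\prod_{j=1}^2\epsilon^2\det(X_{J_j^*}^\top X_{J_j^*})\ge\epsilon^4(k!)^2e^{-o(k)}.
\]
Next, $y^\top\Sigma^{-1}y$ is a $\chi^2_N$ variable. Given $X$ and $z$, the variable $\|y\|^2$ has mean $N(k+\epsilon^2)$ and variance $2\tr\Sigma^2$, and $\mathbb E\tr\Sigma^2=O(k^3)$. By Chebyshev's inequality, the exponent above is at most $k^{3/4}$ with probability $1-o(1)$. By Stirling's formula, with probability $1-o(1)$ we have
\[
p_z(y)\le\Gamma\,q(y),\qquad\text{where }\Gamma=\epsilon^{-2}e^{k+o(k)}=e^{1.38k+o(k)} .
\]
Fix $X$ and the estimator's random bits. For each $y$, the output partition agrees with at most two labelings. Summing over labelings and integrating $q$, we find that the probability of success is at most
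\[
o(1)+2\Gamma\Big/\binom{2k+2}{k+1}.
\]
This is $o(1)$, because the binomial coefficient is $4^{k+o(k)}$ and $\ln4>1.386$.

For the second claim, $\ip{x_i}{\beta_1^*-\beta_2^*}$ has law $\mathcal N(0,2k)$. So with probability $1-o(1)$, every $i$ satisfies $|\ip{x_i}{\beta_1^*-\beta_2^*}|>4k^{-3/2}$ and $|w_i|\le k^{-3/2}$. On this event, if both regressors are known to within $k^{-2}$, then assigning each sample to the smaller residual gives the true partition. The second claim therefore follows from the first. \qed

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:cramer}
(a) If $A$ is a submatrix of a $B$-bit design, then $\{a:A^\top a=0\}$ is spanned by integer vectors of norm at most $h$.

(b) Suppose $v\in\R^n$ is in the span of a set of integer vectors of norm at most $\Lambda$, where $\Lambda\ge1$. Then $v$ is a combination of at most $n$ of them, with coefficients at most $\|v\|\Lambda^{n-1}$ in absolute value.
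\end{lemma}

\begin{proof}
(a) Let $A$ have rank $r\le k$. The case $r=0$ is clear. Otherwise fix $r$ independent rows. For each further row, Cramer's rule gives a relation among these $r+1$ rows whose coefficients are $r\times r$ minors of $A$, up to sign, and in which the further row has a nonzero coefficient. These relations span the kernel. By Hadamard's inequality, each has norm at most $\sqrt{k+1}\,(\sqrt k\,2^B)^k\le h$.

(b) Choose a basis of the span from the given set, say of size $r\le n$. Then choose $r$ coordinates on which this basis forms a nonsingular matrix. Its determinant is a nonzero integer. Cramer's rule and Hadamard's inequality bound each coefficient by $\|v\|\Lambda^{r-1}$.
\end{proof}

\begin{lemma}\label{lem:suff}
Suppose that $J$ contains no zero covariate, and that it contains $k+1$ covariates of which every $k$ are independent. Then $J$ is sufficient.
\end{lemma}

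\begin{proof}
Clearly $X_J$ has rank $k$. The $k+1$ covariates satisfy a linear relation in which every coefficient is nonzero. Split $J$ into two nonempty parts. If these covariates meet both parts, then the terms of the relation from one part add up to a nonzero vector that lies in both spans. If they all lie in one part, then that part spans $\R^k$, and any covariate of the other part is a nonzero vector in both spans.
\end{proof}

\end{document}
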